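# No Single Valley: Arbitrary Cost Curves in Traffic Aware Virtual Machine Placement under the Centralized Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Opening more physical machines (PMs) raises the PM-cost, but lets more tenants keep their virtual machines (VMs) together. Li, Wu, Tang, and Lu conjectured that the total cost is unimodal in the number of PMs, and based a binary search on this conjecture. We determine how badly it fails for the optimal cost under their centralized cost function. The conjecture holds for equal requests, and it fails with two request sizes. In general, every sequence $g_0,\dots,g_w$ of integers in $[0,\Delta]$ is, up to an additive constant, exactly the optimal cost at the first $w+1$ feasible numbers of PMs of some instance. The instance has $O(w\Delta)$ requests and PM price $O(\Delta)$, both optimal in the worst case, and its capacity has $O(w+\log\Delta)$ bits. Consequently, a search that learns only by evaluating the optimal cost in a given interval needs $\Theta(n/\Delta)$ evaluations in the worst case to reach additive error below $\Delta$, when the number $n$ of requests is at least a constant multiple of $\Delta$. The results carry over to the distributed cost function, with prices and cost differences multiplied by three.**

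***Index Terms*—Bin packing with fragmentation, cost optimization, expander graphs, lower bounds, unimodality, virtual machine placement.**

## I. Introduction

A cloud provider pays for the PMs that it runs (*PM-cost*), and for the traffic of tenants whose VMs are spread over several PMs (*N-cost*). The first cost grows with the number $m$ of PMs, while the second falls. Choosing $m$ is therefore a basic part of VM placement.

Li, Wu, Tang, and Lu [1] observed a single valley in their simulations of the total cost $\pi(m)$. Their Conjecture 5 asserts that $\pi$ is monotone on each side of its minimum, and their Algorithm 4 looks for that minimum by binary search. One counterexample would leave room for a repair: the valleys might be few or shallow, or some other structure might guide a faster search.

In this paper, we rule out such repairs in the worst case. Our contributions, stated for the centralized cost function, are as follows.

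(1) For requests of one size, the optimal cost is convex in $m$. With $n$ requests of two sizes and capacity 15, it can have $n/30$ strict local maxima. The conjecture also fails when $\pi$ is the cost of the heuristic used in the simulations of [1].

(2) Our main result shows that, with a suitable PM price, any $w+1$ integers in $[0,\Delta]$ form the initial part of an optimal cost curve, up to an additive constant. The construction uses $O(w\Delta)$ requests, which is best possible. Its capacity is exponential in $w$.

(3) We consider procedures that only evaluate the optimal cost in a given interval containing the minimum. In the worst case, none of them beats a plain scan by more than a constant factor, even with randomization. In particular, finding the best $m$ takes $\Theta(n)$ evaluations.

Section II states the problem. Sections III and IV treat one size and a few sizes, respectively. Section V proves the main result, and Section VI derives the limits of search. Section VII discusses related work, and Section VIII concludes.

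## II. Problem Statement

### A. Problem Description

Each PM has $c$ slots. There are $n$ requests with integer sizes $1\le r_i\le c$. A placement divides request $i$ into $K_i$ *pieces* on different PMs. The number of PMs ranges over $m_1\le m\le n$, where $m_1=\lceil\sum_i r_i/c\rceil$.

The N-cost is $\sum_iK_i$ under the centralized cost function (CCF), and $\sum_iK_i^2$ under the distributed cost function (DCF). Let $s(m)$ be the least number of *cuts*, $\sum_i(K_i-1)$, on $m$ PMs. It is nonincreasing in $m$. If a PM has price $\lambda>1$, the optimal total cost under CCF is

$$\pi(m)=n+s(m)+\lambda m. \tag{1}$$

We read Conjecture 5 of [1] as their Algorithm 4 uses it: the cost is nonincreasing up to a minimizer and nondecreasing afterwards. (The first inequality is printed in the opposite direction in [1].)

### B. Groups

A *group* $G$ is a nonempty set of requests. Let $r(G)$ be its total size, and let $\mathrm{idle}(G)=(-r(G))\bmod c$. A family of disjoint groups is *feasible for $m$* if

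$$\sum_G \mathrm{idle}(G)\le W(m):=mc-\sum_i r_i .$$

Let $k(m)\ge1$ be the largest number of groups in a feasible family. The next lemma is a form of the known chain structure of packings with fragmentation [4], [5].

**Lemma 1:** For $m_1\le m\le n$, we have $s(m)=m-k(m)$. Some optimal placement has $K_i\le2$ for all $i$.

*Proof:* Take an optimal placement. If a PM is empty, another PM holds two pieces, and we move one of them over. So we may assume that no PM is empty. The bipartite graph between requests and PMs has $n+m$ vertices and $n+s(m)$ edges, hence at least $m-s(m)$ components. The requests of a component form a group $G$, whose PMs have at least $\mathrm{idle}(G)$ unused slots. Thus $k(m)\ge m-s(m)$.

Conversely, take a feasible family of $k$ groups. Give $\lceil r(G)/c\rceil$ PMs to each of the first $k-1$ groups. By feasibility, all remaining requests fit on the remaining PMs. In each of these $k$ parts, fill the PMs one after another. A part with $b$ PMs cuts at most $b-1$ requests, each once, so there are at most $m-k$ cuts. ■

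We have $K^2\ge3K-2$ for every integer $K$, with equality for $K=1,2$. Hence the optimal N-cost under DCF is $n+3s(m)$. At price $3\lambda$, the optimal total cost under DCF is $3\pi(m)-2n$. All our results on optimal costs therefore transfer to DCF, and we discuss only CCF.

## III. Homogeneous Case

**Theorem 2:** If all requests have the same size $r$, then $\pi$ is convex, and hence unimodal.

*Proof:* By the argument of Lemma 1, $m-s(m)$ is the largest number of nonzero integer vectors in the cone $\{(a,b):0\le ar\le bc\}$ that sum to $(n,m)$. Here $(a,b)$ stands for $a$ requests on $b$ PMs.

Consider the convex hull of the nonzero integer points of this cone. Let $v,v'$ be consecutive integer points on the bounded part of its boundary. The triangle $0,v,v'$ has no other integer point, so $v,v'$ form a basis of $\mathbb Z^2$.

The linear form $f$ with $f(v)=f(v')=1$ is at least 1 on the hull. Hence $m-s(m)\le f(n,m)$. Equality holds when $(n,m)$ lies between the rays of $v$ and $v'$, since it is then a nonnegative integer combination of them. So $m-s(m)$ is a minimum of linear forms, and is concave. ■

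## IV. Heterogeneous Case

**Theorem 3:** Let $c=15$ and $\lambda=5/2$. For $15d$ requests of size 10 and $15d$ requests of size 3, the function $\pi$ has at least $d$ strict local maxima.

*Proof:* Here $m_1=13d$ and $W(m_1+j)=15j$. Suppose that a group has $a$ tens, $b$ threes, and $\mathrm{idle}(G)=z$. Then

$$10a+6b+7z\equiv7(10a+3b+z)\equiv0\pmod{15}.$$

The left side is positive and cannot equal 15, so it is at least 30. Summing over a feasible family gives $k(m_1+j)\le8d+7j/2$.

For even $j\le2d$, this bound is attained. Form $15j/2$ groups $\{10,3\}$, and divide the other requests into triples of tens and quintuples of threes. For odd $j$, the bound is not an integer. Thus, for $0\le j\le2d$, the cost $\pi(m_1+j)$ equals $135d/2$ when $j$ is even, and is larger when $j$ is odd. ■

The simulations of [1] use their sorting-based placement (SBP) in place of the optimum. The conjecture fails for SBP as well. Let $c=12$, and take eight requests of size 9, three of size 8, and three of size 4.

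- With 11 PMs, SBP makes no cut.
- With 10 PMs, it cuts an 8 into $4+4$, and then cuts three parts of size 4 into $3+1$.
- With 9 PMs, it cuts one 8 into $4+4$ and another into $3+3+2$, and then cuts four parts of size 4 into $3+1$.

So SBP makes $7,4,0$ cuts for $m=9,10,11$. At $\lambda=7/2$, its total costs are $52.5$, $53$, and $52.5$.

## V. General Case

The peaks in these examples are low and regular. We now prescribe the curve freely.

**Theorem 4:** For all integers $w,\Delta\ge1$, there are integers $n=O(w\Delta)$, $\lambda=O(\Delta)$, $c=2^{O(w+\log\Delta)}$, $m_1\le n-w$, and $\pi_0$ with the following property. For every $g\in\{0,\dots,\Delta\}^{w+1}$, some instance with these parameters satisfies

$$\pi(m_1+j)=\pi_0+g_j\qquad(0\le j\le w),$$

and $\pi(m)>\pi_0+\Delta$ for $m_1+w<m\le n$. The implied constants are absolute.

The instance simulates $\Theta(\Delta)$ copies of a small automaton. The number of PMs determines their average halting time, and an expander forces most copies to halt together. Each copy needs an extra *ticket* at the moment it halts. Delaying some tickets at one moment therefore raises the cost for just one number of PMs.

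We first describe this as a set packing problem. We then encode it by request sizes, and finally tune the delays.

### A. The Packing System

Let $B$ be the least integer with $M:=2B^2>10^5(\Delta+2)$. Let $L$ be an absolute constant, divisible by 7, which is fixed in Section V-B. Put

$$N=2ML,\quad \Lambda=wL+1,\quad T=2\Lambda+1,\quad \ell_j=\Lambda-jL,\quad t_j=2\ell_j\quad(0\le j\le w).$$

*Cells.* Let $X=\{0,\dots,B-1\}^2$. The permutations $\sigma_1,\dots,\sigma_5$ of $X$ send $(a,b)$ to

$$(a,b),\quad(a,a+b),\quad(a,a+b+1),\quad(a+b,b),\quad(a+b+1,b)\pmod B .$$

Gabber and Galil [6] proved that every $S\subseteq X$ satisfies

$$\Big|\bigcup_i\sigma_i(S)\Big|\ge\Big(1+d_0\big(1-|S|/B^2\big)\Big)|S|,\qquad d_0=\frac{2-\sqrt3}{4}. \tag{2}$$

There are $M$ *cells*, namely $(1,x)$ and $(2,x)$ for $x\in X$. The first entry is the *side* of the cell. An edge with index $i$ joins $(1,x)$ to $(2,\sigma_i x)$.

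**Lemma 5:** Let $f$ be an integer function on the cells, and let $\partial f$ be the sum of $|f(v)-f(v')|$ over all edges $vv'$. Then $\sum_v|f(v)-\mu|\le240\,\partial f$ for some $\mu$.

*Proof:* Let $\mu$ be an integer median of $f$ on side 1. Consider the sets $\{x:f(1,x)\ge a\}$ for integers $a>\mu$, and $\{x:f(1,x)\le a\}$ for integers $a<\mu$. Each such set $S$ has $|S|\le B^2/2$. By (2), at least $d_0|S|/2$ pairs $(x,i)$ have $x\in S$ and $\sigma_ix\notin S$. Summing over these sets gives

$$\frac{d_0}{2}\sum_x|f(1,x)-\mu|\le\sum_{i=2}^5\sum_x|f(1,x)-f(1,\sigma_ix)|\le4\,\partial f .$$

The last inequality uses the paths through $(2,\sigma_ix)$. By the edges of index 1, the sum of $|f-\mu|$ on side 2 exceeds that on side 1 by at most $\partial f$. Finally, $16/d_0+1<240$. ■

*The automaton.* It has states $1,\dots,5$ and transitions

$$1\to2,\quad2\to1,\quad2\to3,\quad3\to4,\quad4\to5,\quad5\to4 .$$

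A *run* is a walk of length $T$ from state 1 to state 4. For each $1\le\ell\le\Lambda$, exactly one run uses $1\to2$ exactly $\ell$ times, and there are no other runs. That run is in state 3 only at time $2\ell$.

*Items.* Every cell owns the following items.

- One *clock* with stamp $t$, for each $1\le t\le T$.
- One *token* of each state with each stamp $1,\dots,T$, except that the token of state 4 with stamp $T$ is omitted. There is also one token of state 1 with stamp 0.
- $\Lambda$ *ports* for each of its five edges.

The remaining items are shared. They depend on integer *delays* $p_0,\dots,p_w\in[0,M/2]$.

- There are $2M\Lambda$ *coins*.
- There are initially $M$ *tickets* with each stamp $0,\dots,T-1$. Then, for each $j$, exactly $p_j$ tickets stamped $t_j$ are restamped $t_j+1$.
- There are 13 times as many *fillers* as all other items together.

The total number $Y$ of items is $O(MT)$, and is divisible by 14.

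*Rules.* A *rule* is a set of 14 items of one of three forms. We write $[\cdot]$ for an indicator.

- A *step* of cell $v$ at time $t$ along $q\to q'$ contains the clock of $v$ stamped $t$. It contains five tokens of $v$: two of state $q$, none of state $q'$, and one of every other state. It contains $1+[q'=3]-[q=3]$ tickets. All its tokens and tickets have stamps at most $t$. A step along $1\to2$ also contains two coins and one port of $v$ for each edge. Other steps are padded with fillers.
- A *link* contains one port from each end of an edge, and 12 fillers.
- A *blank* contains 14 fillers.

A *packing* is a collection of disjoint rules. For an integer $j\ge0$, its *error* is

$$e_j=\#\{\text{unused items other than coins}\}+\big|\#\{\text{unused coins}\}-jN\big| .$$

Let $A_t$ be the number of tickets in its steps at times up to $t$.

**Lemma 6:** Let $0\le j\le w$.

(a) If all delays are zero, some packing has $e_j=0$.

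(b) For any delays, every packing satisfies $\big|A_t-M(t+[t=t_j])\big|\le500e_j$ for $1\le t\le T$.

*Proof:* (a) Let every cell follow the run with $\ell=\ell_j$. Its step $q\to q'$ at time $t$ takes the one token left from earlier times, which has state $q$. It also takes the tokens stamped $t$ of all states except $q'$. This uses all tokens.

The demand for tickets up to time $t$ is $M(t+[t=t_j])$. The supply is $M(t+1)$ for $t<T$, and $MT$ for $t=T$. Since $t_j<T$, the tickets can be assigned in time order, and all are used.

Links take the remaining ports, and $2M(\Lambda-\ell_j)=jN$ coins stay unused. Since 14 divides $Y-jN$, the remaining fillers form blanks.

(b) Write $e=e_j$. First, suppose that all clocks of a cell are used. We claim that its steps form a run. Inductively, the steps before time $t$ leave exactly one token stamped below $t$, and this token has the current state. The step $q\to q'$ at time $t$ needs two tokens of state $q$, so $q$ is the current state. It leaves one token of state $q'$ if $t<T$. At time $T$, the omitted token forces $q'=4$. This proves the claim.

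Next, let $f(v)$ count the steps of cell $v$ along $1\to2$. Links use equally many ports at the two ends of an edge, so $\partial f\le e$. Counting coins gives $|\sum_vf(v)-M\ell_j|\le e$. With $\mu$ from Lemma 5, we obtain $M|\mu-\ell_j|\le241e$, and then

$$\sum_v|f(v)-\ell_j|\le481e .$$

So all but at most $482e$ cells follow the run with $\ell=\ell_j$. Each of those cells uses exactly $t+[t=t_j]$ tickets up to time $t$.

Consider any other cell, and suppose that it has $\beta$ unused clocks. Up to time $t$, it makes $t'\ge t-\beta$ steps, containing, say, $\kappa$ tickets. In every step, the tickets and the tokens of state 3 together number two. These steps therefore use $2t'-\kappa\le t$ tokens of state 3, and $3t'+\kappa\le4t+1$ other tokens. Hence

$$t-2\beta\le\kappa\le t+1+3\beta .$$

This cell deviates from $t+[t=t_j]$ by at most $1+3\beta$. The total deviation is at most $482e+3e$. ■

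### B. Encoding by Request Sizes

Items fall into 25 *classes*. Each side has one class of clocks, five of tokens (by state), and five of ports (by edge index). Coins, tickets, and fillers form the other three.

Each item also has an *address* in $\mathbb Z^2$. In the following definition, the formulas for $\sigma_i$ and $\sigma_i^{-1}$ are not reduced modulo $B$.

- An item of cell $(1,x)$ has address $x$, except that a port of index $i\in\{2,3\}$ has address $\sigma_ix$.
- An item of cell $(2,x)$ has address $-x$, except that a port of index $i\in\{4,5\}$ has address $-\sigma_i^{-1}x$.
- A shared item has address 0.

Two ports of the same index on opposite sides belong to the same edge exactly when their addresses sum to 0 modulo $B$.

The *coarse vector* $z\in\mathbb Z^{27}$ of an item is the unit vector of its class, followed by its address. We put the coin coordinate first. The *fine vector* of an item is

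$$\phi=\begin{cases}(-1,a^2,b^2,\tau)&\text{in cell }(1,(a,b)),\\(-1,b^2,a^2,\tau)&\text{in cell }(2,(a,b)),\\(-1,0,0,\tau)&\text{if shared.}\end{cases}$$

Here $\tau=8^t$ for a token or ticket stamped $t$, $\tau=-7\cdot8^t$ for a clock stamped $t$, and $\tau=0$ otherwise. These quantities extend to sets by addition.

The *shape* of a rule records the classes and cells of its items, but not their stamps. For each shape $E$, we introduce *keys* with

$$z=-z(E),\qquad\phi=\big(14,\,-\phi_2(E),\,-\phi_3(E),\,0\big).$$

There are $T$ keys for each of the $6M+5B^2$ step and link shapes, and $Y$ keys for the blank shape. Keys do not count as items. The requests are the items, the keys, and one *balancer*. Thus $n=O(MT)=O(w\Delta)$.

We now turn the vectors into integers. In a sum of at most 28 coarse vectors, coordinate $i$ has absolute value at most $b_i$, where $b_i=392$ for a class and $b_i=784B$ for an address. Define

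$$H_1=1,\qquad H_{i+1}=(2b_i+2)H_i,\qquad h(z)=-z_1+\sum_{i=2}^{27}H_iz_i .$$

For such a sum, $|h(z)|<H_{28}=O(B^2)$, and $h(z)=0$ only if $z=0$. Fix the absolute constant $L$ so that $N=4B^2L\ge4H_{28}$. Note that $N$ is even. Also, *only coins have odd $h$*, because a rule has zero or two coins.

Let $F=Q^3\phi_1+Q^2\phi_2+Q\phi_3+\phi_4$. Here $Q-1$ is $2n$ times the largest absolute value of a fine coordinate, over all delays. The sign of $F(G)$ is then the sign of the first nonzero coordinate of $\phi(G)$. Let $\bar F$ be the largest value of $|F|$ for one item or key, again over all delays. Set

$$U=3n\bar F,\qquad c=NU,\qquad r=U\cdot\big(h(z)\bmod N\big)+F \tag{3}$$

for every item and key. These sizes lie in $[1,c-1]$. The balancer has $F=0$ and size $U\rho$, where $1\le\rho\le N$ makes the sum of all multipliers of $U$ congruent to $-1$ modulo $N$.

The numbers $n$, $c$, and $m_1$ do not depend on the delays, and $c=2^{O(w+\log\Delta)}$. There are at least $2w$ fillers, each smaller than $c/2$, so $m_1\le n-w$. Every set of requests has $|F|\le U/3$, and

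$$W(m_1+j)=(jN+1)U-F(\text{all requests})\ge2U/3 . \tag{4}$$

For a group $G$, define $u(G)=(\mathrm{idle}(G)+F(G))/U$. This is a nonnegative integer. If $G$ omits the balancer, then $u(G)\equiv-h(z(G))\pmod N$. By (4), a family is feasible for $m_1+j$ exactly when

$$U\sum_Gu(G)+F(\text{requests in no group})\le(jN+1)U . \tag{5}$$

In particular, $\sum u(G)\le jN$ is sufficient, and $\sum u(G)\le jN+1$ is necessary.

**Lemma 7:** A rule together with a key of its shape has $u=0$, and a single coin has $u=1$. Conversely, let $G$ be a group without the balancer. Let it contain $y$ items, and put $u=u(G)$ and $\gamma=y+13u-14$. One of the following holds.

(i) The items of $G$ form a rule, and $u=\gamma=0$. If the rule is a step, $G$ consists of it and a key of its shape.

(ii) The only item of $G$ is a coin, $u=1$, and $\gamma=0$.

(iii) $y+u\le3\gamma$.

*Proof:* A step has at most seven tokens and tickets. So a rule with its key has $z=0$ and $\phi=(0,0,0,\tau)$ with $\tau\le0$. This gives $u=0$. The claim about a coin follows from (3).

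Now consider $G$. If $u\ge2$, then (iii) holds. If $u=1$, then $h(z(G))$ is odd, so $G$ contains a coin. We get (ii) if $y=1$, and (iii) if $y\ge2$. If $u=0$ and $y\ge28$, we again get (iii).

Suppose that $u=0$ and $y\le27$. Then $F(G)=-\mathrm{idle}(G)\le0$, so $\phi(G)$ is lexicographically at most zero. Its first coordinate shows that $G$ has at most one key. Hence $|G|\le28$, and $h(z(G))\equiv0\pmod N$ implies $z(G)=0$.

A nonempty set of items has $z\ne0$, so there is exactly one key. Let $E$ be its shape. The items of $G$ have the same classes and the same address sum as $E$. In particular, $y=14$ and $\phi_1(G)=0$. If $E$ is the shape of a blank or a link, these items form a blank or a link.

Let $E$ be the shape of a step of cell $(1,(a,b))$. Let the non-shared items of $G$ come from cells $(1,(a_\nu,b_\nu))$, for $1\le\nu\le d$. The first address coordinate and $\phi_2(G)\le0$ give

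$$\sum_\nu a_\nu=da,\qquad\sum_\nu a_\nu^2\le da^2 .$$

Thus every $a_\nu=a$, and $\phi_2(G)=0$. The second address coordinate of item $\nu$ is now $b_\nu$ plus a term determined by its class and $a$. Hence $\sum b_\nu=db$, and $\phi_3(G)\le0$ likewise gives $b_\nu=b$. Side 2 is symmetric, with $b$ treated first.

Finally, $\phi_4(G)\le0$ excludes any token or ticket with a later stamp than the clock. So the items form a step of shape $E$. ■

For $0\le j\le n-m_1$, define the integer

$$D_j=\frac{Y+13jN}{14}-k(m_1+j).$$

Choose $\lambda=13N/14-1=O(\Delta)$. By (1) and Lemma 1,

$$\pi(m_1+j)=\pi_0+D_j,\qquad\pi_0:=n+(\lambda+1)m_1-Y/14 . \tag{6}$$

**Lemma 8:** In a largest feasible family for $m_1+j$, the groups of type (i) give a packing with $e_j\le84(D_j+2)$. In particular, $D_j\le\Delta$ implies $501e_j<M/2$.

*Proof:* Discard the group containing the balancer, if there is one. Let $y_0$ count the items in no remaining group, and let $u_0=jN+1-\sum u(G)\ge0$. Summing over the remaining groups gives

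$$\sum_G\gamma(G)+y_0+13u_0\le Y+13(jN+1)-14\big(k(m_1+j)-1\big)=14D_j+27=:\Gamma .$$

All terms on the left are nonnegative. By Lemma 7, at most $3\Gamma$ items lie outside groups of types (i) and (ii).

The number of groups of type (ii) equals $jN+1-u_0$ minus the sum of $u$ over groups of type (iii). It therefore lies between $jN+1-3\Gamma$ and $jN+1$. So the number of coins outside rules differs from $jN$ by at most $3\Gamma+1$. Hence $e_j\le6\Gamma+1\le84(D_j+2)$. The last claim follows from the choice of $M$. ■

### C. Tuning the Delays

The preceding estimates lose constant factors. We still obtain exact values, because the delays can be tuned independently and in unit steps.

**Lemma 9:** Let $0\le i,j\le w$.

(a) If all delays are zero, then $D_j\le0$.

(b) Increasing a delay $p_i<M/2$ by one increases $D_j$ by zero or one.

(c) If $i\ne j$ and $D_j\le\Delta$, this increase leaves $D_j$ unchanged.

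(d) If $p_j=M/2$, then $D_j>\Delta$.

*Proof:* (a) Take the packing constructed in Lemma 6(a). Add a key to every rule, and make every unused coin a group. This gives $(Y-jN)/14+jN$ groups with $\sum u=jN$, which is feasible by (5).

(b) One request grows by at most $2\bar F$ VMs. This cannot reduce the optimal number of cuts. By (4) and $m\le n$, every placement has a PM with at least $2U/(3n)=2\bar F$ unused slots. Putting the new VMs there adds at most one cut.

(c) Take a largest feasible family and its packing from Lemma 8. Put $t=t_i\ne t_j$. At least $Mt+M/2$ tickets have stamps at most $t$. By Lemma 6(b), steps up to time $t$ use at most $Mt+500e_j$ tickets, and at most $e_j$ tickets are unused. Since $501e_j<M/2$, some ticket $\theta'$ with stamp at most $t$ lies in a step after time $t$.

At least $M/2>e_j$ tickets have stamp exactly $t$. So one of them, $\theta$, lies in a step, necessarily at time $t$ or later. Exchange $\theta$ and $\theta'$ if they lie in different steps, and then restamp $\theta$ as $t+1$.

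The affected steps remain valid and keep their shapes, so their groups still have $u=0$. Condition (5) is unchanged. The new instance thus has an equally large feasible family, and (b) completes the argument.

(d) If $p_j=M/2$, the supply of tickets gives $A_{t_j}\le M(t_j+1)-M/2$. By Lemma 6(b), every packing has $500e_j\ge M/2$. Lemma 8 then gives $D_j>\Delta$. ■

*Proof of Theorem 4:* Start with zero delays, so that $D_j\le0\le g_j$ for $0\le j\le w$. For $j=0,\dots,w$ in turn, increase $p_j$ until $D_j=g_j$. By Lemma 9(b) and (d), this happens before $p_j$ reaches $M/2$. By Lemma 9(c), the other values among $D_0,\dots,D_w$ stay fixed. Equation (6) now gives the prescribed costs.

For $j>w$, there are only $wN+2M$ coins, so every packing has $e_j\ge N-2M\ge M$. Hence $D_j>\Delta$ by Lemma 8. ■

## VI. Limits of Search

### A. Optimality of the Construction

**Theorem 10:** Let $w\ge2$. Suppose that $\pi$ takes the values $0,\Delta,0,\Delta,\dots$, up to an additive constant, at $w+1$ consecutive numbers of PMs. Then $\lambda\ge\Delta$ and $n>2\Delta\lfloor w/2\rfloor$.

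*Proof:* One more PM raises $\pi$ by at most $\lambda$, so $\lambda\ge\Delta$. At each of the $\lfloor w/2\rfloor$ descents, $s$ falls by $\lambda+\Delta\ge2\Delta$. Also, $0\le s(m)<n$ by Lemma 1. ■

Thus the orders of $n$ and $\lambda$ in Theorem 4 cannot be improved.

At one extreme, take $g=(0,2\Delta,\Delta,2\Delta,2\Delta)$, so that $n=O(\Delta)$. Run Algorithm 4 of [1] on $[m_1,m_1+4]$, with exact optimal costs. It returns the midpoint, which is a strict local minimum, and incurs additive error $\Delta=\Omega(n)$. This is a constant fraction of the entire N-cost, which is less than $2n$.

### B. The Number of Evaluations

A *search procedure* receives $n$, $c$, $\lambda$, and an interval $I\subseteq[m_1,n]$ containing a minimizer of $\pi$. Its only further access to the instance is to evaluate $\pi$ at points of $I$. It *succeeds* if it returns $m\in I$ with $\pi(m)<\min\pi+\Delta$.

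**Theorem 11:** Let $\Delta\ge1$ be an integer, and let $n/\Delta$ exceed a suitable absolute constant. On instances with at most $n$ requests, a deterministic procedure always succeeds with at most $n/\Delta+2$ evaluations. Every randomized procedure that succeeds with probability at least $2/3$ on all these instances needs $\Omega(n/\Delta)$ evaluations in the worst case.

*Proof:* Let $I=[m^-,m^+]$ contain the minimizer $m_o$. From $\pi(m_o)\le\pi(m^-)$, we get $\lambda(m_o-m^-)\le s(m^-)<n$. Put $d=\lceil\Delta/\lambda\rceil$. Evaluate the points $\min(m^-+id,m^+)$ for $0\le i\le\lceil n/(\lambda d)\rceil$, and return the best. One of them lies in $[m_o,m_o+d-1]$. Its cost is at most $\pi(m_o)+\lambda(d-1)<\pi(m_o)+\Delta$.

For the lower bound, choose $w=\Theta(n/\Delta)$ so that Theorem 4 uses at most $n$ requests. Let $I=[m_1,m_1+w]$. Choose $j^*$ uniformly from $\{0,\dots,w\}$, and set $g_{j^*}=0$ and $g_j=\Delta$ elsewhere.

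The input to the procedure does not depend on $j^*$. All evaluations except the one at $m_1+j^*$ give the same answer, and only $m_1+j^*$ is a successful output. A deterministic procedure with $q$ evaluations therefore succeeds for at most $q+1$ values of $j^*$. Averaging over the random choices of the procedure gives $q+1\ge2(w+1)/3$. ■

With $\Delta=1$, finding an exact minimizer needs $\Omega(n)$ evaluations, which a full scan matches.

## VII. Related Work

The model and the conjecture are due to Li et al. [1]. To our knowledge, no earlier work refutes the conjecture or determines the complexity of this search.

For a fixed number of PMs, CCF is bin packing with item fragmentation, studied by Menakerman and Rom [2]. Shachnai, Tamir, and Yehezkely [3] gave asymptotic and dual approximation schemes. LeCun et al. [4] gave a $6/5$-approximation for the number of pieces on equal bins, and Casazza and Ceselli [5] developed structural results and exact algorithms. These works optimize one point of the tradeoff, whereas Theorem 4 controls many points of one instance at once.

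For ordinary bin packing, OpenAI [7] recently proved that the additive gap of the configuration LP is unbounded. Doron-Arad [8] obtained a quantitative bound with three items per bin. His reduction also encodes state transitions by bins and bounds unintended bins by a score, in the spirit of Lemmas 7 and 8. We use neither result.

Several of our tools are classical. The proof of Theorem 2 uses the Klein polygon of a cone. The expander is due to Gabber and Galil [6], following Margulis, and Lemma 5 is the usual level-set consequence of expansion. Encoding constraints in digits is standard [9], and forcing equality through a sum and a sum of squares goes back to Behrend [10]. The form of Theorem 4 recalls the theorem of Alavi et al. [11] that the independent set counts of a graph can be ordered arbitrarily.

## VIII. Conclusion

Under CCF and DCF, the optimal cost is unimodal for one request size, but need not be for two. With unrestricted sizes and a suitable PM price, the initial part of the CCF curve can be any integer sequence up to a shift, using a worst-case optimal number of requests. In the evaluation model of Section VI, a plain scan is optimal up to a constant factor.

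The construction is an existence proof with large constants, and it does not describe typical workloads. It remains open whether $O(w\Delta)$ requests suffice when the capacity is polynomial in $n$. We also leave open the enhanced distributed cost function of [1], which depends on the sizes of the pieces.
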